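\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar\epsilon}
\newcommand{\KSD}{\mathrm{KSD}_P}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\new}{{\mathrm{new}}}
\newcommand{\inn}{{\mathrm{in}}}

\title{A Doubly Exponential Lower Bound on the Discretization Error of\\ Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Mackey proved that the Wasserstein distance between $n$-particle Stein variational gradient descent (SVGD) and its continuous limit grows at most doubly exponentially in the step size sum $b$. We show that this growth is attained. For a Gaussian target, a Gaussian or inverse multiquadric kernel, and i.i.d.\ particles from a fixed smooth density, a deterministic sequence of bounded steps with $b=O(\log\log n)$ separates the particles from their limit by a constant. Such examples exist as soon as steps may exceed the gradient descent threshold $2/L$. Below that threshold we determine the worst-case growth as well. It is $\exp(\Theta(b^{3/2}))$ under the assumptions of Shi and Mackey, and $\exp(\Theta(b))$ for Gaussian and inverse multiquadric kernels.
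\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{LW} moves a probability measure toward a target $P$ on $\R^d$ using a kernel $k$ and the score $s_p=\nabla\log p$. In round $r$, it replaces the current measure $\mu_r$ by its pushforward under
\begin{equation}\label{eq:svgd}
T_r(x)=x+\eps_r v_{\mu_r}(x),\qquad
v_\mu(x)=\int \big[s_p(y)k(y,x)+\nabla_y k(y,x)\big]\,d\mu(y).
\end{equation}
Started from an empirical measure $\mu^n_0$, this is the $n$-particle algorithm. Started from a distribution $\mu^\infty_0$ with a density, it is \emph{continuous SVGD}, the idealization to which much of the theory applies. It is natural to ask how long the two stay close.

Shi and Mackey \cite[Thm.~1]{SM}, building on Gorham, Raj, and Mackey \cite{GRM}, gave an answer that holds for all nonnegative step sizes and involves only their sum $b_{r-1}=\sum_{j<r}\eps_j$. Under the assumptions recalled in Section~\ref{sec:notation},
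\begin{equation}\label{eq:SM}
W_1(\mu^n_r,\mu^\infty_r)\le W_1(\mu^n_0,\mu^\infty_0)\exp\big(b_{r-1}(A+Be^{Cb_{r-1}})\big),
\end{equation}
where $A,B,C$ depend on $P$, $k$, and the initial first moments. For i.i.d.\ particles this bound is informative until $b_{r-1}$ is of order $\log\log n$. That restriction is the source of their $1/\sqrt{\log\log n}$ convergence rate in kernel Stein discrepancy (KSD). The continuous-time estimate of Lu, Lu, and Nolen \cite{LLN} is also doubly exponential.

Later work has found ways around \eqref{eq:SM} without deciding whether it is tight. Banerjee, Balasubramanian, and Ghosal \cite{BBG} and Liu, Ghosh, Lu, and Nowicki \cite{LGLN} proved $n^{-1/2}$ KSD rates for random initializations by never comparing with continuous SVGD. Better comparisons are known for bounded scores \cite{KSALG}, for initializations near the target \cite{CS}, for bilinear-plus-Mat\'ern kernels \cite{BBK}, and after adding Langevin noise \cite{BK}. For bounded kernels and Lipschitz scores, the recent propagation of chaos results of Balasubramanian, Banerjee, and Korba \cite{BBK} still use a doubly exponential estimate and inherit its $\log\log n$. The closest lower bound we know of concerns the Vlasov equation, where Han-Kwan and Nguyen \cite{HN} showed that particles can leave an unstable equilibrium in time $O(\log n)$.

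We determine the worst-case growth of the ratio $W_1(\mu^n_r,\mu^\infty_r)/W_1(\mu^n_0,\mu^\infty_0)$ in $b=b_{r-1}$. For an $L$-Lipschitz score, a kernel with $\sup_x k(x,x)=1$, and steps of size at most $\beps$, the answer is as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\beps<2/L$ & $\beps>2/L$\\
\midrule
Gaussian and inverse multiquadric (IMQ) kernels & $\exp(\Theta(b))$ & $\exp(\exp(\Theta(b)))$\\
All kernels allowed in \cite{SM} & $\exp(\Theta(b^{3/2}))$ & $\exp(\exp(\Theta(b)))$\\
\bottomrule
\end{tabular}
\end{center}
Our main result, Theorem~\ref{thm:long}, gives the lower bound in the right column, using ordinary i.i.d.\ particles. Theorems~\ref{thm:short} and~\ref{thm:threehalves} give the left column.

\section{Notation and Assumptions}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\cP_1$ for the probability measures on $\R^d$ with a finite first moment, and $W_1$ for the $1$-Wasserstein distance. The kernel $k$ is symmetric and positive semidefinite, with reproducing kernel Hilbert space $\cH$. The norms of $\cH$ and $\cH^d$ are both written $\|\cdot\|$. The hypotheses of \eqref{eq:SM} are the following.

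\begin{assumption}[Lipschitz score]\label{as:score}
The target $P\in\cP_1$ has a positive differentiable density $p$. Its score $s_p$ is $L$-Lipschitz, vanishes at some point, and has mean zero under $P$.
\end{assumption}

\begin{assumption}[Bounded kernel derivatives]\label{as:kernel}
The quantities $|k|$, $|\nabla_xk|$, $\|\nabla_y\nabla_xk\|_{\mathrm{op}}$, and $\|\nabla_x^2k\|_{\mathrm{op}}$ are at most $\kappa_1^2$. The derivatives $\partial_{y_i}\partial_{y_j}\partial_{x_i}\partial_{x_j}k$ are bounded on the diagonal.
\end{assumption}

\begin{assumption}[Decaying kernel derivatives]\label{as:decay}
For some $\gamma$, we have $|\nabla_xk(x,y)|\le\gamma/|x-y|$ whenever $|x-y|\ge1$.
\end{assumption}

Let $\kappa_0^2=\sup_xk(x,x)$. By the reproducing property, every $u\in\cH^d$ satisfies
\begin{equation}\label{eq:rkhs}
\sup_x|u(x)|\le\kappa_0\|u\|\qquad\text{and}\qquad \mathrm{Lip}(u)\le\kappa_1\|u\|.
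\end{equation}
The velocity $v_\mu$ lies in $\cH^d$ for each $\mu\in\cP_1$. The two-sample KSD of \cite{SM} and the maximum mean discrepancy are
\[
\KSD(\mu,\nu)=\|v_\mu-v_\nu\|,\qquad \MMD(\mu,\nu)=\Big\|\int k(y,\cdot)\,d(\mu-\nu)(y)\Big\|.
\]

\section{Discretization Error of SVGD with Long Steps}

In this section $d=1$, $P=N(0,1)$, and $k(x,y)=\varphi(x-y)$, where
\begin{equation}\label{eq:kernels}
\varphi(u)=e^{-u^2/(2h^2)}\qquad\text{or}\qquad\varphi(u)=(1+u^2/h^2)^{-1/2}.
\end{equation}
Assumptions~\ref{as:score}--\ref{as:decay} hold with $L=\kappa_0=1$.

\begin{theorem}[Separation at step size sum $\log\log n$]\label{thm:long}
Fix $\beps>2$ and a bandwidth $h$ that is sufficiently large in terms of $\beps$. There are constants $c,C>0$ and a distribution $\mu^\infty_0$ with a smooth, compactly supported density such that the following holds.

For each large $n$ there is a deterministic sequence of $t\le C\log^3n$ step sizes in $(0,\beps]$ with
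\[
b_{t-1}\le C\log\log n.
\]
If $\mu^n_0$ is the empirical measure of $n$ i.i.d.\ draws from $\mu^\infty_0$ and both systems use these step sizes, then, with probability tending to one, some round $r\le t$ has
\[
W_1(\mu^n_r,\mu^\infty_r)\ge c\qquad\text{and}\qquad\KSD(\mu^n_r,\mu^\infty_r)\ge\log n.
\]
\end{theorem}

For example, one can take the Gaussian kernel with $h=\beps=3$ (Appendix~\ref{app}). The proof also covers the deterministic midpoint quantiles of $\mu^\infty_0$ when $n$ is odd.

The initial error in Theorem~\ref{thm:long} is at most $n^{-1/2+o(1)}$. Suppose that either discrepancy obeyed a bound $\Gamma(b_{r-1})W_1(\mu^n_0,\mu^\infty_0)^a$ for all steps in $(0,\beps]$, with $\Gamma$ nondecreasing and $a>0$. Then $\Gamma(C\log\log n)\ge n^{a/3}$ for all large $n$, so $\Gamma(b)\ge\exp(e^{c'b})$ for some $c'>0$ and all large $b$. Thus the double exponential cannot be removed from \eqref{eq:SM} or from its KSD counterpart \cite[Thm.~2]{SM}. This holds even for a Gaussian target and a fixed $\mu^\infty_0$ of finite Kullback--Leibler divergence from $P$.

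The proof, in Section~\ref{sec:prooflong}, works with measures that are close to two atoms.

\begin{definition}[Two-cluster measure]
A two-cluster measure is a probability measure on $\R$ together with disjoint compact intervals $I_\pm$ of masses $\frac12\pm\xi$ and marked points $x_\pm=m\pm D/2\in I_\pm$. Its width $\ell$ is the larger of the two interval lengths. The \emph{inner} cluster is $I_-$ if $m>0$ and $I_+$ if $m<0$; the other is the \emph{outer} cluster. An SVGD step replaces the intervals and marked points by their images under the transport map.
\end{definition}

\begin{lemma}[Two-cluster dynamics]\label{lem:two}
Define
\[
\lambda(D)=\tfrac{1+\varphi(D)}2,\qquad
f(D)=-\tfrac D2(1-\varphi(D))-\varphi'(D),\qquad
g(D)=\tfrac D4\varphi'(D)-\tfrac{\varphi''(0)+\varphi''(D)}2.
\]
Let $\mu$ be a two-cluster measure with $|m|\ge1$, $1\le D\le3$, and $\ell\le\frac14$. For a step of size $\eps$ and for $x\in I_\pm$,
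\begin{align}
m^\new&=(1-\eps\lambda(D))\,m+\eps\,O(|\xi|+|m|\ell),\label{eq:m}\\
D^\new&=D+\eps f(D)-2\eps(1-\varphi(D))\,\xi m+\eps\,O(|m|\ell),\label{eq:D}\\
v_\mu'(x)&=\mp\tfrac12m\varphi'(D)+g(D)+O(|m|(|\xi|+\ell)),\label{eq:v1}\\
v_\mu''(x)&=-\tfrac12m(\varphi''(0)+\varphi''(D))+O(1+|m|(|\xi|+\ell)).\label{eq:v2}
\end{align}
Moreover $v_\mu''=O(|m|)$ on all of $\R$. The implied constants depend only on $\varphi$.
\end{lemma}

The lemma exhibits both exponentials. Two equal atoms separated by a zero of $f$ keep their separation, while long steps make $|m|$ grow exponentially in $b$. By \eqref{eq:v1}, short steps of total size one then stretch the outer cluster by a factor exponential in $|m|$.

The difficulty is that a fixed density must survive this stretching while its i.i.d.\ sample does not. We use \emph{folds}: steps that place a critical point of the transport map in the inner cluster, and so square its width. This is the superattraction familiar from one-dimensional dynamics. The folds are tuned to continuous SVGD. We show that the sampling imbalance $\xi$ makes the particles miss the later folds, so that their cluster is left far wider than its continuous counterpart.

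\section{Discretization Error of SVGD with Short Steps}

With one particle and a kernel from \eqref{eq:kernels}, SVGD is gradient descent on $-\log p$, whose stability threshold is $2/L$. Below the corresponding threshold, the double exponential disappears for all initial measures.

\begin{theorem}[Wasserstein stability with short steps]\label{thm:short}
Suppose Assumptions~\ref{as:score}--\ref{as:decay} hold and all steps lie in $[0,\beps]$ with $\beps<2/(L\kappa_0^2)$. The SVGD iterates started from any $\mu_0,\nu_0\in\cP_1$ satisfy
\[
W_1(\mu_r,\nu_r)\le W_1(\mu_0,\nu_0)\exp\big(C(b_{r-1}+b_{r-1}^{3/2})\big).
\]
If in addition $k(x,y)=\int e^{-\tau|x-y|^2}d\pi(\tau)$ for a measure $\pi$ on $(0,\infty)$ with $\int(1+\tau)\,d\pi<\infty$, then
\[
W_1(\mu_r,\nu_r)\le W_1(\mu_0,\nu_0)\exp(Cb_{r-1}).
\]
Here $C$ depends only on $P$, $k$, $\beps$, and an upper bound on the first moments of $\mu_0$ and $\nu_0$.
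\end{theorem}

The second bound covers Gaussian and IMQ kernels in every dimension. In the example of Theorem~\ref{thm:long}, capping the steps at any constant below $2$ therefore keeps the particles near their limit until $b$ is of order $\log n$.

The order of the second bound is optimal. For $P=N(0,1)$ and the kernels \eqref{eq:kernels}, compare the fixed point $\delta_0$ with $\frac12(\delta_{-D/2}+\delta_{D/2})$. The latter evolves by $D^\new=D+\eps f(D)$, and $f'(0)=h^{-2}$. As $D\to0$, the ratio of Wasserstein distances tends to $\prod_{j<r}(1+\eps_j/h^2)\ge e^{cb_{r-1}}$.

Theorem~\ref{thm:short} is proved in Section~\ref{sec:proofshort}. Its main input, proved in Section~\ref{sec:proofenergy}, replaces the exponential moment bound of \cite[Lem.~3]{SM}. Like \cite[Lem.~3]{BBG}, it tracks the average potential. We work with increments of the potential, since its average can be infinite on $\cP_1$.

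\begin{lemma}[Velocity and score growth]\label{lem:energy}
Suppose Assumptions~\ref{as:score} and~\ref{as:kernel} hold and all steps lie in $[0,\beps]$ with $\beps<2/(L\kappa_0^2)$. With $C$ as in Theorem~\ref{thm:short},
\[
\sum_{j<r}\eps_j\|v_{\mu_j}\|\le Cb_{r-1}\qquad\text{and}\qquad\int|s_p|\,d\mu_r\le C\big(1+b_{r-1}^{1/2}\big).
\]
\end{lemma}

Our last result, proved in Section~\ref{sec:proofthree}, shows that the exponent $3/2$ is optimal, however small the steps are required to be.

\begin{theorem}[Optimality of the exponent $3/2$]\label{thm:threehalves}
Let $P=N(0,I_2)$. There are a smooth kernel satisfying Assumptions~\ref{as:kernel} and~\ref{as:decay}, a three-particle measure $\mu_0$, and $c>0$ with the following property. For every large $b$ there is a three-particle measure $\nu_0$ with $0<W_1(\mu_0,\nu_0)\le1$ such that, for all large $t$, SVGD with constant step size $b/t$ satisfies
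\[
W_1(\mu_t,\nu_t)\ge W_1(\mu_0,\nu_0)\exp(cb^{3/2}).
\]
\end{theorem}

\section{Proof of Lemma~\ref{lem:two}: Two-cluster dynamics}

Here
\begin{equation}\label{eq:v}
v_\mu(x)=-\int\big[y\varphi(x-y)+\varphi'(x-y)\big]\,d\mu(y).
\end{equation}
All derivatives of $\varphi$ are bounded, and $|y|=O(|m|)$ on the clusters. Hence $v_\mu''$ and $v_\mu'''$ are $O(|m|)$ everywhere. Moving the mass of each cluster to its marked point changes $v_\mu$, $v_\mu'$, and $v_\mu''$ by $O(|m|\ell)$. It therefore suffices to treat two atoms of masses $w_\pm=\frac12\pm\xi$, at $x=x_\pm$. Since $\varphi$ is even and $\varphi(0)=1$,
\begin{align*}
v_\mu(x_\pm)&=-w_\pm x_\pm-w_\mp\big(x_\mp\varphi(D)\pm\varphi'(D)\big),\\
v_\mu'(x_\pm)&=-w_\pm\varphi''(0)-w_\mp\big(\pm x_\mp\varphi'(D)+\varphi''(D)\big),\\
v_\mu''(x_\pm)&=-w_\pm x_\pm\varphi''(0)-w_\mp\big(x_\mp\varphi''(D)\pm\varphi'''(D)\big).
\end{align*}
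The last two lines give \eqref{eq:v1} and \eqref{eq:v2}. The first gives
\[
\tfrac{v_\mu(x_+)+v_\mu(x_-)}2=-\lambda(D)(m+\xi D)+\xi\varphi'(D),\qquad
v_\mu(x_+)-v_\mu(x_-)=f(D)-2(1-\varphi(D))\xi m,
\]
and hence \eqref{eq:m} and \eqref{eq:D}.\qed

\section{Proof of Theorem~\ref{thm:long}: Separation at step size sum $\log\log n$}\label{sec:prooflong}

By Appendix~\ref{app}, for large $h\ge1$ the function $f$ has a zero $D_*$ at the center of a nondegenerate compact interval $J\subset(1,3)$ on which
\begin{equation}\label{eq:J}
-1<\beps f'<0,\qquad\beps\lambda>2,\qquad\varphi'<0,\qquad\varphi''<0.
\end{equation}
Set $\Lambda=\beps\lambda(D_*)-1>1$ and $\rho=1+\beps f'(D_*)\in(0,1)$.

\subsection{Folds and long steps}

Consider a two-cluster measure with $\xi=0$ and $D\in J$. Let $x_\inn$ and $\ell_\inn$ be the marked point and length of its inner cluster. A \emph{fold} is a step of size $\eps=-1/v_\mu'(x_\inn)$, so that its transport map $T$ has $T'(x_\inn)=0$. There are constants $M_0,\ell_*,c,C>0$, depending only on $\varphi$ and $\beps$, such that the following hold when $|m|\ge M_0$ and $\ell\le\ell_*$.
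\begin{itemize}
\item[(a)] A fold has size $\eps=(2+O(\ell+1/|m|))/|m\varphi'(D)|\in(0,\beps]$ and changes $m$ by at most $C$. On the outer cluster, $\frac32\le T'\le\frac52$. On the inner cluster, $c\le|T''|\le C$, and so $\ell_\inn^\new\le C\ell_\inn^2$.
\item[(b)] A step of size $\eps\in[1,\beps]$ has $2\le|T'|\le C|m|$ on both clusters.
\item[(c)] A step of size $\eps\le\beps$ has $|D^\new-D_*|\le(1-c\eps)|D-D_*|+C\eps|m|\ell$.
\end{itemize}
Indeed, the leading term in \eqref{eq:v1} is $-\frac12|m\varphi'(D)|$ on the inner cluster and $+\frac12|m\varphi'(D)|$ on the outer one. Also, $\varphi''(0)+\varphi''(D)$ is bounded away from zero on $J$. With \eqref{eq:m} and \eqref{eq:v2}, this gives (a) and (b). Property (c) follows from \eqref{eq:D} and \eqref{eq:J}.

\subsection{Initialization}

Start with $m=M$ and $D=D_*$, and let $I_\pm$ be intervals of length $\ell_0$ centered at $x_\pm$. The constants $M$ and $\ell_0$ are chosen in Stage~1. Let $\mu^\infty_0$ have any smooth density that gives mass $\frac12$ to each interval.

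We view $\mu^n_0$ as a two-cluster measure with the same intervals and marked points. From now on $\xi$ denotes its imbalance, and a tilde marks every other quantity of the particle system. Let $\Delta$ be the uniform distance between the distribution functions of $\mu^n_0$ and $\mu^\infty_0$. We work on the event
\begin{equation}\label{eq:event}
\Delta\le n^{-1/2}\log n\qquad\text{and}\qquad|\xi|\ge\Delta/\log^2n.
\end{equation}
Its probability tends to one: the Dvoretzky--Kiefer--Wolfowitz inequality gives the first condition, and the central limit theorem gives $|\xi|\ge n^{-1/2}/\log n$ with probability tending to one. On this event $\xi\ne0$, so $\frac1{2n}\le|\xi|\le\Delta$.

The rest of the proof is deterministic. Constants do not depend on $n$, and each $o(1)$ is uniform over rounds and over samples satisfying \eqref{eq:event}. All step sizes are computed from the continuous system.

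\subsection{Stage 1: collapsing both clusters}

A \emph{flip} is the step that sends $m$ to $-M\operatorname{sign}(m)$. A \emph{cycle} consists of a fold, a flip, a fold, and a flip. Stage~1 has
\[
N=\lceil\log_2\log n\rceil+6
\]
cycles.

\paragraph{The continuous system.}
By (a) and \eqref{eq:m}, each flip has size $(2+O(\ell+1/M))/\lambda(D)$. By \eqref{eq:J}, we can fix $M\ge M_0+C$ so large that this lies in $[1,\beps]$ for all small $\ell$.

A flip exchanges the inner and outer clusters, so each cluster is inner for exactly one fold per cycle. By (a) and (b), there is $C_1\ge1$ such that a cycle starting at a small width $\ell$ keeps the width below $C_1\ell$ and ends at width at most $C_1\ell^2$. Fix $\ell_0\le1/(eC_1)$ sufficiently small. Induction and (c) show that the width stays below $C_1\ell_0$ and that $|D-D_*|=O(\ell_0)$, so $D$ stays in $J$. After $j$ cycles,
\[
\ell\le\exp(-2^j).
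\]
Since flips have size at least one, (c) also gives $D\to D_*$ as $j\to\infty$. Thus $D=D_*+o(1)$ at the end of Stage~1.

\paragraph{The particle system.}
Let $X_r=T_{r-1}\circ\dots\circ T_0$ and
\[
e_r=W_1(\mu^n_r,\mu^\infty_r)+\sup_x|\tilde X_r(x)-X_r(x)|,
\]
where $x$ ranges over the initial intervals. Then $e_0\le4\Delta$. While $e_r\le1$, both systems lie in a fixed compact set, on which the integrand of \eqref{eq:v} and its derivatives are Lipschitz. Hence $e_{r+1}\le Ce_r$, and $\tilde T_r-T_r$ and its first two derivatives are $O(e_r)$. There is therefore a constant $q\ge1$ such that, throughout Stage~1,
\begin{equation}\label{eq:e}
e_r\le4C^{4N}\Delta\le\Delta\log^qn.
\end{equation}
In particular, (a) and (b) imply the following.
\begin{equation}\label{eq:stage1}
\begin{gathered}
\text{On each particle cluster, one step of each cycle has }|\tilde T''|\ge c/2,\\
\text{and the other three have }1\le|\tilde T'|\le C.
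\end{gathered}
\end{equation}
During the last six cycles, $\ell\le C_1/n$. Each fold then has $|\tilde T'|\le C(\ell+e_r)\le n^{-1/2+o(1)}$ on the inner particle cluster. So each of these cycles multiplies $\tilde\ell$ by at most $n^{-1/3}$, and Stage~1 ends with $\ell,\tilde\ell\le n^{-2}$.

\subsection{Stage 2: amplifying the imbalance}

Take $K$ steps of size $\beps$, where $K=O(\log\log n)$ is the least integer with $\Lambda^K\ge\log^{q+4}n$.

During these steps $|m|$ is at most a fixed power of $\log n$. By (b), the width grows by a total factor of at most $\exp(O((\log\log n)^2))=n^{o(1)}$. By (c) and \eqref{eq:m}, we have $D=D_*+o(1)$ and $m^\new=-(\Lambda+o(1))m$ throughout. The final value of $|m|$ is therefore
\[
R=(\log n)^{q+4+o(1)}.
\]

Put $\alpha=(\tilde m-m)/m$ and $\beta=\tilde D-D$. We argue by induction under the hypothesis $|\alpha|,|\beta|\le n^{-1/3}$. By \eqref{eq:v1} and (b), it implies that $1\le|\tilde T'|\le C|m|$ on the particle clusters. Hence
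\begin{equation}\label{eq:widths}
\ell,\tilde\ell\le n^{-2+o(1)},\qquad\text{and so}\qquad R(\ell+\tilde\ell)=o(|\xi|).
\end{equation}
Subtracting the two systems in \eqref{eq:D} and in \eqref{eq:m} gives
\begin{align*}
\beta^\new&=(\rho+o(1))\beta-(A_1+o(1))\xi m, & A_1&=2\beps(1-\varphi(D_*))>0,\\
\alpha^\new&=(1+o(1))\alpha-(A_2+o(1))\beta+O(|\xi/m|), & A_2&=\beps|\varphi'(D_*)|/(2\Lambda)>0.
\end{align*}
In the variables $(\hat\alpha,\hat\beta)=(\alpha,\beta)/(\xi m)$, this reads
\[
\begin{pmatrix}\hat\alpha\\ \hat\beta\end{pmatrix}^{\new}
=\left[\frac1\Lambda\begin{pmatrix}-1&A_2\\0&-\rho\end{pmatrix}+o(1)\right]
\begin{pmatrix}\hat\alpha\\ \hat\beta\end{pmatrix}
+\frac1\Lambda\begin{pmatrix}0\\A_1\end{pmatrix}+o(1)+O(m^{-2}).
\]
Without the error terms, this recursion has the fixed point
\[
\beta_*=\frac{A_1}{\Lambda+\rho}>0,\qquad\alpha_*=\frac{A_2\beta_*}{\Lambda+1}>0.
\]
Its matrix has distinct eigenvalues $-1/\Lambda$ and $-\rho/\Lambda$. In a norm adapted to the eigenvectors, the distance $z$ from $(\hat\alpha,\hat\beta)$ to $(\alpha_*,\beta_*)$ thus satisfies
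\[
z^\new\le(\Lambda^{-1}+o(1))z+o(1)+O(m^{-2}).
\]
Initially $z=O(\log^{q+2}n)$, by \eqref{eq:event} and \eqref{eq:e}. This bound persists, so $|\alpha|,|\beta|\le n^{-1/2+o(1)}$, which closes the induction. Moreover, $(\Lambda^{-1}+o(1))^K=(\log n)^{-q-4+o(1)}$ and $m^{-2}$ decays geometrically. Hence $z=o(1)$ at the end of Stage~2; that is,
\begin{equation}\label{eq:cone}
\alpha=(\alpha_*+o(1))\,\xi m,\qquad\beta=(\beta_*+o(1))\,\xi m.
\end{equation}

\subsection{Stage 3: folds that the particles miss}

Call the cluster that is now inner the \emph{tagged} cluster, in both systems. Take $4N$ consecutive folds.

Each fold has size $O(1/R)$ and changes $m$ by $O(1)$. So $|m|=(1+o(1))R$ and the tagged cluster remains inner. Widths grow by at most a constant factor per fold, so \eqref{eq:widths} and $D=D_*+o(1)$ persist. By \eqref{eq:m} and \eqref{eq:D}, a fold changes $\alpha$ and $\beta$ by
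\[
O\big((|\alpha|+|\beta|)/R+|\xi|\big)=O(|\xi|).
\]
Since $N=o(R)$, \eqref{eq:cone} persists too.

In the continuous system, each fold squares the length of the tagged cluster up to the constant in (a). That length ends at most
\begin{equation}\label{eq:tiny}
\exp(-2^{4N})\le\exp(-\log^4n).
\end{equation}
For $x$ in the tagged particle cluster, on the other hand, \eqref{eq:v1}, (a), and \eqref{eq:cone} give
\begin{align*}
\tilde T'(x)=\eps\big(\tilde v'(x)-v'(x_\inn)\big)
&=\frac{\eps|m|}2\big[(1+\alpha)\varphi'(D+\beta)-\varphi'(D)\big]+O(|\xi|)\\
&=-\Big(\alpha_*+\frac{\varphi''(D_*)}{\varphi'(D_*)}\beta_*+o(1)\Big)\xi m.
\end{align*}
Both main terms in the parentheses are positive, by \eqref{eq:J}. Hence, on that cluster,
\begin{equation}\label{eq:miss}
|\tilde T'|\ge c|\xi|R\ge1/n.
\end{equation}

End Stage~3 with one step of size $\beps$, and let $r_0$ be the resulting round. The one-step estimates of Stage~2 apply to this step. The tagged cluster is now outer, and $m$ has a value $m_\circ$ with $|m_\circ|=(\Lambda+o(1))R$. Each particle cluster lies within $o(1)$ of the corresponding continuous marked point. We claim that
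\begin{equation}\label{eq:spread}
\begin{gathered}
\text{at round $r_0$, any interval of length at most $e^{-\log^2n}$}\\
\text{contains only $o(n)$ tagged particles.}
\end{gathered}
\end{equation}

To see this, pull such an interval back within the tagged particle cluster. Each step of size $\beps$ in Stages~2 and~3 has $|\tilde T'|\ge1$ there, and each fold of Stage~3 satisfies \eqref{eq:miss}. The preimage at the end of Stage~1 is therefore an interval of length at most $n^{4N}e^{-\log^2n}\le e^{-\frac12\log^2n}$.

Next, suppose $|\tilde T''|\ge c/2$ on an interval. It splits into at most two pieces on which $\tilde T$ is monotone, and on each piece $|\tilde T(x)-\tilde T(y)|\ge\frac c4|x-y|^2$. By \eqref{eq:stage1}, the preimage of an interval of length $u$ under one cycle is thus covered by two intervals of length $C\sqrt u$, with $C\ge1$. Since $2^N\le128\log n$, the preimage at round zero is covered by $2^N$ intervals of length at most
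\[
C^2\exp(-2^{-N-1}\log^2n)\le C^2n^{-1/256}.
\]
The initial density is bounded, so their total $\mu^n_0$-mass is $2^N\,O(n^{-1/256}+\Delta)=o(1)$. This proves \eqref{eq:spread}.

\subsection{Stage 4: stretching the tagged cluster}

Take $H=\lceil\log^3n\rceil$ steps of size $\eta/|m_\circ|$, where $\eta=1/(2\sup|\varphi'|)$, and set $t=r_0+H$. Since $H=o(R)$, these steps sum to $o(1)$. The earlier stages have $O(\log\log n)$ steps, so $t$ and $b_{t-1}$ obey the stated bounds.

By \eqref{eq:v}, $\sup|v_\mu|\le C(1+\max_{y\in\operatorname{supp}\mu}|y|)$. By induction, each step of Stage~4 moves every point by $O(1)$, and both measures stay within $O(H)$ of $m_\circ$. For either measure $\mu$, it follows that
\[
\Big\|v_\mu+m_\circ\int k(y,\cdot)\,d\mu(y)\Big\|=O(H)=o(R).
\]
Unit vectors of $\cH$ are bounded by $1$ and have Lipschitz constant at most $1/h\le1$. So $|T_r'-1|$ and $|\tilde T_r'-1|$ are at most $\frac12+o(1)$ everywhere, and both maps are increasing bijections of $\R$. Writing $\MMD_r=\MMD(\mu^n_r,\mu^\infty_r)$, we also obtain
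\begin{gather}
\KSD(\mu^n_r,\mu^\infty_r)=|m_\circ|(\MMD_r+o(1)),\qquad W_1(\mu^n_r,\mu^\infty_r)\ge\MMD_r,\label{eq:mmd}\\
\sup|\tilde T_r-T_r|,\ \ \sup|\tilde T_r'-T_r'|\ \le\ \eta\,\MMD_r+o(1).\label{eq:close}
\end{gather}
By \eqref{eq:mmd}, it suffices to find a constant $c_0>0$ with $\max_{r_0\le r\le t}\MMD_r>c_0$.

\paragraph{The continuous system stays concentrated.}
Put $\sigma=\eta|\varphi'(D_*)|/6\in(0,\frac1{12}]$. While $\ell\le1/n$, property (c) keeps $D=D_*+o(1)$. Then \eqref{eq:v1} gives $T_r'=1-3\sigma+o(1)$ on the inner cluster and $T_r'=1+3\sigma+o(1)$ on the outer one. The inner cluster shrinks. By \eqref{eq:tiny} and (b), the outer cluster has length at most $CR\,2^He^{-\log^4n}\le1/n$. So $\ell\le1/n$ throughout Stage~4.

Let $y_r$ be the marked point of the tagged continuous cluster. Since $T_r''=O(1)$, there is a constant $\omega\in(0,\frac12)$ such that
\[
T_r'\ge1+2\sigma\quad\text{on}\quad B_r=[y_r-\omega,\,y_r+\omega].
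\]

\paragraph{The particles cannot follow.}
Let $\psi(x)=\max(0,1-|x|/\omega)$. For the kernels \eqref{eq:kernels}, $\cH$ is uniformly dense in the continuous functions vanishing at infinity \cite{SFL}. Choose $u\in\cH$ with $\sup|u-\psi|\le\frac18$, and set
\[
c_0=\min\Big(\frac{\sigma\omega}{2\eta},\ \frac1{5\|u\|}\Big).
\]
Suppose that $\MMD_r\le c_0$ for all $r_0\le r\le t$. By \eqref{eq:close}, we have $\tilde T_r'\ge1+\sigma$ on $B_r$ and $|\tilde T_r(y_r)-y_{r+1}|\le\sigma\omega$. Hence $\tilde T_r(B_r)\supseteq B_{r+1}$. As $\tilde T_r$ is injective, $\tilde T_r^{-1}(B_{r+1})\subseteq B_r$.

The preimage of $B_t$ at round $r_0$ is therefore a subinterval of $B_{r_0}$ of length at most $(1+\sigma)^{-H}\le e^{-\log^2n}$. The interval $B_{r_0}$ contains only tagged particles, so \eqref{eq:spread} gives $\mu^n_t(B_t)=o(1)$. But $\mu^\infty_t$ has mass $\frac12$ within $1/n$ of $y_t$. Translation preserves the norm of $\cH$, so
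\[
\tfrac15\ge\|u\|\,\MMD_t\ge\int u(x-y_t)\,d(\mu^\infty_t-\mu^n_t)(x)\ge\tfrac12-\tfrac28-o(1).
\]
This is false for large $n$, which completes the proof.\qed

\section{Proof of Lemma~\ref{lem:energy}: Velocity and score growth}\label{sec:proofenergy}

Let $V=-\log p-\frac d2\log(2\pi/L)$. Integrating the inequality $p(x+u)\ge p(x)\exp(s_p(x)\cdot u-L|u|^2/2)$ over $u$ gives
\[
|s_p|^2\le2LV.
\]
Consequently $U=\sqrt V$ is $\sqrt{L/2}$-Lipschitz.

Let $X_0\sim\mu_0$ and $X_{j+1}=T_j(X_j)$. Define $a_\mu=\int s_p(y)k(y,\cdot)\,d\mu(y)\in\cH^d$. Assumption~\ref{as:kernel} gives $\|v_\mu-a_\mu\|\le\kappa_1\sqrt d$, and the reproducing property gives $\int s_p\cdot v_\mu\,d\mu=\langle a_\mu,v_\mu\rangle$. The increment $V(X_{j+1})-V(X_j)$ is integrable, since $X_{j+1}-X_j$ is bounded and $s_p(X_j)$ is integrable. Put $\theta=1-L\kappa_0^2\beps/2>0$. Smoothness of $V$ and \eqref{eq:rkhs} yield
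\begin{align*}
\E[V(X_{j+1})-V(X_j)]
&\le-\eps_j\langle a_{\mu_j},v_{\mu_j}\rangle+\tfrac12L\kappa_0^2\eps_j^2\|v_{\mu_j}\|^2\\
&\le-\theta\eps_j\|v_{\mu_j}\|^2+\kappa_1\sqrt d\,\eps_j\|v_{\mu_j}\|.
\end{align*}
Write $S=\sum_{j<r}\eps_j\|v_{\mu_j}\|$ and $b=b_{r-1}$, which we may assume is positive. Summing and applying Cauchy--Schwarz gives
\[
\E[V(X_r)-V(X_0)]\le-\theta S^2/b+\kappa_1\sqrt d\,S.
\]
Let $Z=U(X_r)-U(X_0)$. Then $V(X_r)-V(X_0)=Z^2+2U(X_0)Z$ and $|Z|\le\sqrt{L/2}\,\kappa_0S$. Therefore
\[
\E Z^2+\theta S^2/b\le GS,\qquad\text{where}\quad G=\kappa_1\sqrt d+\sqrt{2L}\,\kappa_0\,\E U(X_0).
\]
It follows that $S\le Gb/\theta$ and $\E Z^2\le G^2b/(4\theta)$. Finally,
\[
\E|s_p(X_r)|\le\sqrt{2L}\,\E U(X_r)\le\sqrt{2L}\Big(\E U(X_0)+G\sqrt{b/(4\theta)}\Big).
\]
Since $U$ is Lipschitz, $\E U(X_0)$ is controlled by the first moment of $\mu_0$.\qed

\section{Proof of Theorem~\ref{thm:short}: Wasserstein stability with short steps}\label{sec:proofshort}

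We use Dobrushin's coupling argument \cite{D}, as in \cite{GRM,SM}, but keep track of the quantity
\[
Q(\nu)=\sup_y\,|s_p(y)|\int|\nabla_yk(y,z)|\,d\nu(z).
\]
Let $(X,Y)$ be an optimal coupling of $\mu$ and $\nu$. The map $y\mapsto s_p(y)k(y,z)+\nabla_yk(y,z)$ has local slope at most $\kappa_1^2(L+1)+|s_p(y)||\nabla_yk(y,z)|$. Integrating along the segment from $X$ to $Y$, and then over $z\sim\nu$, gives
\[
\int|v_\mu-v_\nu|\,d\nu\le\big(\kappa_1^2(L+1)+Q(\nu)\big)W_1(\mu,\nu).
\]
By \eqref{eq:rkhs}, $\E|v_\mu(X)-v_\mu(Y)|\le\kappa_1\|v_\mu\|W_1(\mu,\nu)$. Transporting the coupling and iterating, we obtain
\begin{equation}\label{eq:gronwall}
W_1(\mu_r,\nu_r)\le W_1(\mu_0,\nu_0)\exp\Big(\sum_{j<r}\eps_j\big[\kappa_1\|v_{\mu_j}\|+\kappa_1^2(L+1)+Q(\nu_j)\big]\Big).
\end{equation}

\paragraph{General kernels.}
Since $|s_p(y)|\le|s_p(z)|+L|y-z|$, Assumptions~\ref{as:kernel} and~\ref{as:decay} give
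\[
Q(\nu)\le\kappa_1^2\int|s_p|\,d\nu+L\max(\gamma,\kappa_1^2).
\]
Lemma~\ref{lem:energy} and \eqref{eq:gronwall} now yield the first claim.

\paragraph{Mixtures of Gaussian kernels.}
Let $k_\tau(y,z)=e^{-\tau|y-z|^2}$, with Hilbert space norm $\|\cdot\|_\tau$. Let $a_{\nu,\tau}$ be defined like $a_\nu$, with $k_\tau$ in place of $k$. Since $\|a_\nu\|^2=\iint s_p(y)\cdot s_p(z)\,k(y,z)\,d\nu(y)\,d\nu(z)$ is linear in the kernel,
\[
\|a_\nu\|^2=\int\|a_{\nu,\tau}\|_\tau^2\,d\pi(\tau).
\]
Fix $y$ and let $\psi_\tau(z)=e^{-\tau|y-z|^2/2}$. The Fourier formula for the norm gives $\|\psi_\tau\|_\tau=(4/3)^{d/4}=:c_d$. We also have $|y-z|\psi_\tau(z)\le\tau^{-1/2}$, and hence $|\nabla_yk_\tau(y,z)|\le2\sqrt\tau\,\psi_\tau(z)$. Because $\psi_\tau$ is positive,
\[
|s_p(y)|\int\psi_\tau\,d\nu\le\Big|\int s_p\psi_\tau\,d\nu\Big|+L\int|y-z|\psi_\tau(z)\,d\nu(z)\le c_d\|a_{\nu,\tau}\|_\tau+L\tau^{-1/2}.
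\]
Multiply by $2\sqrt\tau$, integrate against $\pi$, and apply Cauchy--Schwarz to get
\[
Q(\nu)\le2c_d\Big(\int\tau\,d\pi\Big)^{1/2}\|a_\nu\|+2L\kappa_0^2\le C(1+\|v_\nu\|).
\]
By Lemma~\ref{lem:energy}, the exponent in \eqref{eq:gronwall} is at most $Cb_{r-1}$.\qed

\section{Proof of Theorem~\ref{thm:threehalves}: Optimality of the exponent $3/2$}\label{sec:proofthree}

We design a kernel for which three particles drift to distance of order $\sqrt b$, while the flow expands volume at a rate proportional to that distance. Write $z=(x,y)$ and take
\[
k(z,z')=e^{-(x-x')^2/2}\sum_{a=1}^3\phi_a(z)\phi_a(z').
\]
The functions $\phi_a$ will be bounded with all their derivatives and will vanish outside a horizontal strip. Any such kernel satisfies Assumptions~\ref{as:kernel} and~\ref{as:decay}.

\paragraph{An exact trajectory.}
Consider the curves $z_j(x)=(x,y_j(x))$ with
\[
y_0=0,\qquad y_1=3+\sin x,\qquad y_2=-3-\cos x.
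\]
Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one near zero. Given functions $F_j,N_j$ on $[\frac12,\infty)$ that are bounded with all their derivatives, set
\[
\phi(x,y)=\sum_{j=0}^2\chi(y-y_j(x))\big[F_j(x)+N_j(x)(y-y_j(x))\big].
\]
Extend $\phi$ to $\R^2$ using a smooth cutoff in $x$ that vanishes for $x\le\frac12$ and equals one for $x\ge\frac34$. For $x\ge1$ we then have $\phi(z_j)=F_j$ and $\nabla\phi(z_j)=(F_j'-y_j'N_j,\,N_j)$. Define
\begin{equation}\label{eq:S}
\mathcal S[\phi]=\frac13\sum_j\big(\nabla\phi(z_j)-z_j\phi(z_j)\big)
=\frac13\sum_j\big((F_j',0)-z_jF_j\big)+\frac13\Big(-\sum_jy_j'N_j,\ \sum_jN_j\Big).
\end{equation}
When the particles sit at $z_0(x),z_1(x),z_2(x)$, the Gaussian factor in $k$ equals one and has zero gradient at every pair. So particle $i$ has velocity $\sum_a\phi_a(z_i)\mathcal S[\phi_a]$.

For $\phi_1$ take $F_j=1/x$, and for $\phi_2$ take $F_j=y_j'/x$. In both cases the first sum on the right of \eqref{eq:S} is bounded with all its derivatives. The vector in the last parentheses can be given any value $(u_1,u_2)$ by setting
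\[
N_1=-u_1\cos x,\qquad N_2=-u_1\sin x,\qquad N_0=u_2-N_1-N_2.
\]
We use this freedom to arrange $\mathcal S[\phi_1]=(1,0)$ and $\mathcal S[\phi_2]=(0,1)$.

For $\phi_3$ take $(F_0,F_1,F_2)=(0,1,-1)$ and
\[
N_1=\sin^2x\cos x,\qquad N_2=-\sin x\cos^2x,\qquad N_0=y_1-y_2-N_1-N_2.
\]
Substitution gives
\begin{equation}\label{eq:phi3}
\mathcal S[\phi_3]=0,\qquad\sum_j\phi_3(z_j)\,\partial_x\phi_3(z_j)=-\tfrac12\sin^2(2x).
\end{equation}

Particle $i$ now has velocity $(1,y_i')/x$. Hence the curves $z_i(x(s))$ with $x(s)=\sqrt{1+2s}$ solve the three-particle SVGD differential equation
\begin{equation}\label{eq:ode}
\dot z_i=\frac13\sum_j\big[-z_jk(z_j,z_i)+\nabla_1k(z_j,z_i)\big],
\end{equation}
where $\nabla_1$ and $\nabla_2$ denote gradients in the two arguments. Let $\mu_0$ be the empirical measure of this solution at $s=0$.

\paragraph{Volume growth.}
The vector field \eqref{eq:ode} on $\R^6$ is smooth and grows at most linearly. Its divergence is
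\[
-\frac13\sum_{i,j}z_j\cdot\nabla_2k(z_j,z_i)-\frac13\sum_iz_i\cdot\nabla_1k(z_i,z_i)+O(1).
\]
Along our trajectory, $\sum_jz_j\phi_a(z_j)=O(1)$ for each $a$, so the first term is $O(1)$. In the second term, $\phi_1$ and $\phi_2$ contribute $O(1)$, because they are $O(1/x)$ on the curves. By \eqref{eq:phi3}, the divergence is $\frac x6\sin^2(2x)+O(1)$. Since $ds=x\,dx$, Liouville's formula shows that the time-$b$ flow map has log-determinant
\[
\int_1^{\sqrt{1+2b}}\frac{x^2}6\sin^2(2x)\,dx+O(b)=\frac{(2b)^{3/2}}{36}+O(b)
\]
at the initial configuration. For large $b$, its Jacobian therefore has a singular value of at least $\exp(2cb^{3/2})$, for some $c>0$.

Let $\nu_0$ be a sufficiently small perturbation of $\mu_0$ in the corresponding direction. The particles of the exact trajectory are at least $2$ apart. So, at times $0$ and $b$, the $W_1$ distance between the two solutions equals $\frac13\sum_i|z_i-z_i'|$, which is comparable to their distance in $\R^6$. For large $b$, the flow thus increases $W_1$ by a factor of at least $2\exp(cb^{3/2})$. SVGD with step size $b/t$ is Euler's method for \eqref{eq:ode}, and it converges to both solutions as $t\to\infty$.\qed

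\section{Conclusions and Limitations}

The doubly exponential discretization bounds of \cite{SM} have the right form in the generality in which they are stated. I.i.d.\ particles can leave continuous SVGD after a step size sum of order $\log\log n$. Restricting the steps to lie below $2/(L\kappa_0^2)$ improves the Wasserstein bound to $\exp(\Theta(b^{3/2}))$, and single exponential growth requires further hypotheses, such as a Gaussian or IMQ kernel.

Our lower bounds concern the distance between two runs of SVGD. They do not bound the best achievable KSD to the target, and they are consistent with the rates of \cite{BBG,LGLN}. The long steps in Theorem~\ref{thm:long} are allowed by \cite[Thms.~1 and~2]{SM} but exceed those used in the convergence result \cite[Thm.~3]{SM}, whose steps fall under Theorem~\ref{thm:short}. In Theorem~\ref{thm:threehalves}, the kernel is built for the purpose, both measures are atomic, and the step size shrinks with $b$.

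We leave three questions open. What is the growth at the critical value $\beps=2/(L\kappa_0^2)$? Can separation at step size sum $O(\log\log n)$ occur from a Gaussian initial distribution? Is the exponent $3/2$ attained with a fixed step size?

\appendix
\section{Kernel Conditions}\label{app}

We verify \eqref{eq:J}. For both kernels in \eqref{eq:kernels}, $h^2(1-\varphi(D))\to D^2/2$ as $h\to\infty$, together with all derivatives and uniformly on compact sets. Hence $h^2f(D)\to D-D^3/4$ in the same sense. The limit has a simple zero at $2$, so $f$ has a zero $D_*\to2$. At this zero,
\[
h^2f'(D_*)\to-2,\qquad\lambda(D_*)\to1,\qquad h^2\varphi'(D_*)\to-2,\qquad h^2\varphi''(D_*)\to-1.
\]
For fixed $\beps>2$ and large $h$, the strict inequalities \eqref{eq:J} therefore hold at $D_*$. By continuity, they hold on an interval $J$ around it.

For the Gaussian kernel, these quantities are explicit:
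\[
\varphi(D_*)=\frac{h^2}{h^2+2},\qquad D_*^2=2h^2\log(1+2/h^2),\qquad f'(D_*)=-\log(1+2/h^2).
\]
With $h=\beps=3$ we get $\beps\lambda(D_*)=30/11>2$ and $\beps f'(D_*)=-3\log(11/9)\in(-1,0)$. Also $1<D_*<2<h$, so $\varphi'(D_*)$ and $\varphi''(D_*)$ are negative.

\end{document}
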